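\documentclass[aps,11pt]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand\mW{\mathcal{W}}
\newcommand\mY{\mathcal{Y}}
\newcommand\mI{\mathcal{I}}
\newcommand\mP{\mathcal{P}}
\newcommand\mR{\mathcal{R}}
\newcommand\one{\mathbf{1}}
\newcommand\bw{\mathbf{w}}
\newcommand\bp{\mathbf{p}}
\newcommand\bq{\mathbf{q}}
\newcommand\br{\mathbf{r}}
\newcommand\E{\mathbb{E}}
\newcommand\rk{\operatorname{rk}}
\newcommand\eps{\varepsilon}
\providecommand\qed{$\square$}

\begin{document}

\title{Question difficulty without linearity:\\ single-letter formulas from information inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The form of a question difficulty functional is studied without assuming linearity or isotropy. Questions are partitions of a finite parameter space extended by fair dice. The functional is required to obey all unconditional linear information inequalities, to respect coarsening, and to be calibrated: a question with $n$ options has difficulty at most $\log n$, and a new $n$-faced die adds exactly $\log n$. It is shown that every such functional has a single-letter representation. The difficulty of a question is the Shannon entropy of its answer given a ``past'' attached to the question, and the telescoping identity used in converse coding theorems holds, although no sequence of letters is given. Consequently, every linear block entropy inequality that follows from this representation is, after addition of an arbitrarily small slack, a substitution instance of one unconditional information inequality. It also follows that the Gray--Wyner region of a finite source is determined, approximately and at every scale, by the joint entropies of the source and finitely many auxiliary variables.
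\end{abstract}

\maketitle

\section{\label{s:intro}Introduction}
An information source usually knows some subjects better than others, and a theory of information acquisition has to describe this unevenness. Perevalov and Grace \cite{PG1,PG2} proposed to do so by a {\it question difficulty functional}. A question is a partition $\{C_1,\dotsc,C_r\}$ of a parameter space $\Omega$ with prior $P$, and the difficulty they arrive at is
\begin{equation}
\sum_{j=1}^r\Bigl(\int_{C_j}u\,dP\Bigr)\log\frac{1}{P(C_j)},
\label{eq:PG}
\end{equation}
where $u$ is a ``pseudotemperature''. Their postulates express linearity and isotropy of the source's knowledge. They regard both as restrictive and leave more general sources for later study. Linearity, for instance, fails for a source that learns about one case from the answers in related cases.

Without linearity there is no functional equation left to solve. What remains is the idea that conditional difficulty and the overlap of two questions should behave like conditional entropy and mutual information. In this article we make that idea the main postulate: difficulty must obey every linear inequality that Shannon entropy obeys for all distributions. These inequalities mention no probabilities, alphabets or channels. Apart from them, we assume only that difficulty respects coarsening and is calibrated on fair dice.

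Theorem~\ref{th:main} states that, for finite $\Omega$, this already forces a probabilistic description of the source. There is a probability space on which
$$G(C)=H(C\mid \text{past of } C),$$
and, more generally,
\begin{equation}
G(C)-G(D)=H(C\mid \text{past of } C,\ \text{future of } D)-H(D\mid \text{past of } C,\ \text{future of } D).
\label{eq:informal}
\end{equation}
For the entropy per letter of a sequence, (\ref{eq:informal}) is the identity by which converse coding theorems are reduced to a single letter \cite{EK}. Here there is no sequence, and the pasts and futures have to be constructed from the values of $G$.

The result thus connects two methods of Information Theory. One uses inequalities valid for all distributions. The other uses single-letterization and the properties of a particular channel. We show that the first method contains the second, up to arbitrarily small slack, in the sense made precise in Theorem~\ref{th:complete}. We also show that arbitrary random variables whose joint entropies imitate those of a memoryless source, together with enough of its randomized functions, have nearly the same Gray--Wyner region (Theorem~\ref{th:GW}).

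\subsection{Related work}
The classical characterizations of entropy \cite{Fad,AFN} and the recent characterization of conditional entropies \cite{RHT} concern functions of a given probability distribution. In our setting the distribution and the side information belong to the conclusion.

Information inequalities beyond Shannon's were discovered by Zhang and Yeung \cite{ZY}, whose method became the copy lemma \cite{DFZ}. The closest predecessors of our applications are the following. Thakor, Chan and Grant \cite{TCG} showed that the entropies of suitable auxiliary variables determine a finite distribution, and used such variables to tighten capacity bounds. Li \cite{Li} defined distributions and capacity regions by formulas built from independence relations. These identifications use exact constraints. Reasoning from linear inequalities alone must tolerate errors that are a small fraction of an arbitrarily large total entropy, and consequences of exact constraints can fail in that regime \cite{KR}. Yashfe \cite{Ya} recovered groups from Dowling geometries in the approximate regime, and Gowers and Long \cite{GL} studied a related problem for partially associative operations. Our proof has a similar aim, but must recover a commutative ring together with an entropy function and a probability measure.

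Several devices are borrowed. Lemma~\ref{l:copy} is an entropic relative of Weil's group chunk theorem \cite{Weil} and uses Kilian's randomization of products \cite{Kil}. Lemma~\ref{l:pin} adapts the pinning idea of \cite{Mon,RT}. The quantity (\ref{eq:erasure}) imitates erasure entropy \cite{VW}. The last example in Section~\ref{s:examples} is related to the separations between classical and quantum conditioning found by Beigi and Gohari \cite{BG} and Fanizza \cite{Fan}.

\subsection{Outline}
Section~\ref{s:prelim} collects facts about information inequalities, and Section~\ref{s:frame} defines questions and messages. Section~\ref{s:difficulty} contains the postulates, the main theorem and its proof. Consequences are derived in Section~\ref{s:cons}, examples are given in Section~\ref{s:examples}, and Section~\ref{s:conclusion} concludes.

\section{\label{s:prelim}Preliminaries}
Logarithms are natural, and $H$ and $I$ denote Shannon entropy and mutual information. Let $G$ be a real function on the finite subsets of a countable set, with $G(\emptyset)=0$. A tuple stands for the set of its entries. We write
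$$G(A|B)=G(A,B)-G(B),\qquad J(A;B|C)=G(A|C)-G(A|B,C),$$
and, following \cite{PG1}, call $J$ the {\it overlap}. We say that $A$ and $B$ are {\it independent over} $C$ if $J(A;B|C)=0$. We write $A\preceq B$ if $G(A|B)=0$.

An {\it information inequality} is a homogeneous linear inequality satisfied by the joint entropies of all finite-valued random variables. The function $G$ is {\it almost entropic} if it satisfies all of them. Equivalently, its finite restrictions are limits of entropy vectors \cite{ZY97}. The {\it basic inequalities} $J(A;B|C)\ge0$ will be used without comment. They give, in particular,
\begin{equation}
z\preceq(A,C)\ \text{ and }\ z\preceq(B,C)\quad\Longrightarrow\quad G(z|C)\le J(A;B|C).
\label{eq:common}
\end{equation}
We need two known facts about an almost entropic function $G$ on a finite set $S$.

{\bf Fact A} ({\it Copy lemma} \cite{ZY,DFZ}). Glue two copies of $S$ along $B\subseteq S$. The union carries an almost entropic function that equals $G$ on each copy and makes the copies independent over $B$.

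{\bf Fact B} ({\it Tightening} \cite{Chan}, \cite[Theorem 1 and Corollary 2]{MC}). If $0\le c_s\le G(s|S\setminus\{s\})$ for all $s\in S$, then $A\mapsto G(A)-\sum_{s\in A}c_s$ is almost entropic.

\section{\label{s:frame}Information acquisition}
\subsection{Questions}
The parameter $\omega$ ranges over a finite set $\Omega$. The agent also has dice $Z_1,Z_2,\dotsc$, where $Z_l$ takes values in $[k_l]=\{1,\dotsc,k_l\}$ and every integer $k\ge2$ occurs infinitely often among the $k_l$. The dice play the part of the divisible homogeneous subsets in \cite{PG1}. Put $\Xi=\Omega\times\prod_l[k_l]$ and $X_l=(\omega,Z_1,\dotsc,Z_l)$.

{\bf Definition:} A {\it question} is a function of some $X_l$, identified with the partition of $\Xi$ that it generates.

The trivial question is denoted by $*$, and $|C|$ is the number of values of $C$. The output of any channel from $\Omega$ with finitely many outputs and rational transition probabilities can be realized as a question.

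Let $\tau$ be a die and $L$ a set of its faces. We write $\tau_L$ for $\tau$ with the faces in $L$ merged into one. For a question $F$, we write $F^L$ for the question equal to $(\tau,F)$ when $\tau\in L$ and to a blank symbol otherwise. The abbreviations $F^j$, $F^{<j}$, $F^{>j}$ and $F^{\ne j}$ have the obvious meaning.

\subsection{Messages}
Answers that have been received need not be partitions. We therefore allow a finite, possibly empty, set $\mW$ of further symbols, called {\it messages}. They carry no structure. In a coding problem they stand for the transmitted messages.

\section{\label{s:difficulty}Question difficulty}
A {\it difficulty functional} assigns a real number $G(A)$ to each finite set $A$ of questions and messages. The prior is fixed and is omitted from the notation. We impose three requirements.

{\bf Postulate D1} ({\it Information inequalities}). $G$ is almost entropic.

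{\bf Postulate D2} ({\it Coarsening}). If the question $C$ is a function of the questions $D_1,\dotsc,D_r$, where $r\ge0$, then $C\preceq(D_1,\dotsc,D_r)$.

{\bf Postulate D3} ({\it Calibration}). $G(C)\le\log|C|$ for every question $C$, and $G(Z_l|X_{l-1},\mW)=\log k_l$ for every $l$.

The standard example is a {\it block functional} of length $N$. Take any joint distribution of $\omega_1,\dotsc,\omega_N$ and finite-valued messages. Give each position its own independent fair dice, apply each question at all $N$ positions, and let $G$ be the joint entropy divided by $N$. For a uniformly random position $i$, telescoping gives (\ref{eq:informal}), with the conditioning on $(i,C_1,\dotsc,C_{i-1},D_{i+1},\dotsc,D_N)$.

The main theorem says that this structure is always present. To state it fully, put
\begin{equation}
G^-(F|F')=\inf\sum_{j}G(F^j\mid\tau,F',X_l^{\ne j},\mW).
\label{eq:erasure}
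\end{equation}
The infimum is over all $l$ such that $F$ and $F'$ are functions of $X_l$ and all dice $\tau$ later than $Z_l$. The sum is over the faces of $\tau$.

\begin{theorem}
\label{th:main}
Let $\Omega$ and $\mW$ be finite and let $G$ satisfy Postulates D1--D3. Then there is a probability space carrying a random point $(\omega,Z_1,Z_2,\dotsc)$ of $\Xi$ and sigma-algebras $\mY(C,D,M)$, indexed by questions $C,D$ and sets $M\subseteq\mW$, which increase when $C$ or $D$ is refined or $M$ is enlarged. If $\mY_\infty$ is the sigma-algebra that they generate, the following hold.

(a) The dice are fair, mutually independent, and jointly independent of $(\omega,\mY_\infty)$.

(b) For all $C$, $D$ and $M$,
$$G(C|M)-G(D|M)=H(C\mid\mY(C,D,M))-H(D\mid\mY(C,D,M)).$$
In particular, $G(C|M)=H(C\mid\mY(C,*,M))$.

(c) $H(F\mid F',\mY_\infty)\ge G^-(F|F')$ for all questions $F$ and $F'$.
\end{theorem}

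The side information will be made of copies of questions. Fact A supplies copies only as abstract symbols, so an event such as ``the copy agrees with the original'' has no meaning. Lemmas \ref{l:copy}--\ref{l:prob} give such events a meaning and a probability. Lemma~\ref{l:pin} then shows that suitable copies predict a question as well as its difficulty allows.

\subsection{Copies that respect algebraic operations}
{\bf Definition:} A {\it model} consists of a countable group $\Lambda$, an $\mathbb{F}_3[\Lambda]$-module $V$ generated by a vector $\one$, a finite set $\mW$, and an almost entropic function $G$ on $\Gamma\sqcup\mW$, where $\Gamma=V\rtimes\Lambda$. With $\rho:\Gamma\to\Lambda\subseteq\Gamma$ the projection, we require the following.
\begin{enumerate}
\item[(M1)] $xy^{-1}\preceq(x,y)$ and $\rho(x)\preceq x$ for $x,y\in\Gamma$, and $G(\one)=0$.
\item[(M2)] $G(v)\le\log3$ for $v\in V$, and $G(g)\le\log2$ for $g\in\Lambda$.
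\item[(M3)] Over every finite $S\subseteq\Gamma\sqcup\mW$ there is a {\it frame}. This is a triple $T=(a,b,c)$ of elements of $\Lambda$ with square $1$, commuting with each other and with $\rho(S\cap\Gamma)$, such that $U=a+b$ satisfies
$$J(T;S)=0,\qquad G(U\one,c)=\log6,\qquad a\one=(1-U-U^2)\one .$$
\end{enumerate}
A {\it morphism} of models is a group homomorphism together with a map of messages, preserving $\rho$, $\one$ and $G$.

A functional satisfying D1--D3 gives a {\it base model}. Let $V$ consist of the $\mathbb{F}_3$-valued functions of the $X_l$, let $\one$ be the constant function, and let $\Lambda$ consist of the $\pm1$-valued functions, acting by multiplication. For any $v\in V$, the functions $a=1-v-v^2$ and $b=v-a$ take values $\pm1$, so $\one$ generates $V$. A frame is obtained by reading a pair $(v,c)$ off a late six-faced die.

Call $v\in V$ {\it generic over} $S$ if $G(v|S)=\log3$, and $g\in\Lambda$ generic over $S$ if $G(g|S)=\log2$. Frames supply generic elements. By (M2), a generic element is independent of $S$. It stays generic when multiplied by an element $x\preceq S$ of the same subgroup.

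\begin{lemma}
\label{l:copy}
For finite subsets $S$ and $B$ of a model, there are morphisms $\iota,\sigma$ into another model that agree on $B$ and satisfy $J(\iota S;\sigma S|\iota B)=0$.
\end{lemma}

{\bf Proof:} {\it Step 1: gluing the sets.} We may assume that $B$ contains $\one$ and $\rho(B\cap\Gamma)$. Choose finite sets $S\cup B\subseteq S_1\subseteq S_2\subseteq\dotsb$ exhausting $\Gamma\sqcup\mW$, and frames $T_n\subseteq S_{n+1}$ over $S_n$. Put $B_n=B\cup T_1\cup\dotsb\cup T_{n-1}$. Let $K_n$ be the subgroup generated by $B_n\cap\Gamma$, and let $K=\bigcup K_n$. Then $\rho(K)\subseteq K$.

Let $\Sigma$ consist of two copies of $\Gamma\sqcup\mW$ glued along $K\cup B$, and let $\hat S_n$ be the union of the two copies of $S_n$. Apply Fact A to $S_m$ along $B_m\cup(S_m\cap K_m)$, a set that is $\preceq B_m$. For $n<m$ the frames $T_n,\dotsc,T_{m-1}$ are jointly independent of $S_n$. The resulting function therefore satisfies
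$$2G(S_n|B_n)=G(\hat S_n|B_m)\le G(\hat S_n|B_{n+1})\le G(\hat S_n|B_n)\le 2G(S_n|B_n).$$
A pointwise limit along a subsequence $m\to\infty$ gives an almost entropic function $G$ on $\Sigma$ for which the last two inequalities are equalities. Hence the two copies of $S$ are independent over $B$, and $J(T_n;\hat S_n)=0$ for all $n$.

Put $\lambda=\log6$, so that $G(x)\le\lambda$ for $x\in\Gamma$. Call $\br\in K^n$ generic over a finite subset $A$ of $\Sigma$ if $G(\br|A)=n\lambda$. Such tuples exist, because the elements $(U\one)c$ of late frames lie in $K$.

{\it Step 2: extending $G$ to products.} Let $\Gamma'=\Gamma_1*_K\Gamma_2$ be the amalgamated free product of the two copies of $\Gamma$. Its elements are represented by nonempty words with letters in $\Gamma_1\cup\Gamma_2\subseteq\Sigma$. Two words represent the same element exactly when they are connected by merging adjacent letters of the same factor and by the reverse move. A word is {\it masked} by elements of $K$ as follows:
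$$(x_1,\dotsc,x_k)\longmapsto(x_1q_1,\ q_1^{-1}x_2q_2,\ \dotsc,\ q_{k-1}^{-1}x_k).$$
Messages are treated as one-letter words. Let $\bw$ be a finite family of words with $n$ gaps between letters in total. Masking defines a right action $\bw\mapsto\bw^{\bq}$ of $K^n$. Any two of $\bw$, $\bq$ and $\bw^{\bq}$ determine the third in the sense of $\preceq$. Define
\begin{equation}
G'(\bw)=\max_{\bq\in K^n}G(\bw^{\bq})-n\lambda,
\label{eq:mask}
\end{equation}
where $G$ is evaluated on the set of all letters.

We claim that the maximum is attained at every $\br$ that is generic over $\bw$. Masking by an independent tuple $\bp$ cannot decrease $G$, since $G(\bw^{\bp})\ge G(\bw^{\bp}|\bp)=G(\bw)$. Given $\bq$, take $\bp$ generic over $(\bw,\bq,\br)$. Then $\bq\bp$ is independent of $(\bw,\br)$. So $\br$, and with it $(\bq\bp)^{-1}\br$, is generic over $(\bw,\bq\bp)$. Thus $G(\bw^{\bq})\le G(\bw^{\bq\bp})\le G(\bw^{\br})$, as claimed.

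Suppose that adjacent letters $x,y$ lie in one factor. The masked pair $(q_-^{-1}xq,\ q^{-1}yq_+)$ is equivalent to $(q_-^{-1}xyq_+,\ q_-^{-1}xq)$. With generic masks, the last entry adds exactly $\lambda$ to all the others. So merging does not change (\ref{eq:mask}), and $G'$ depends only on the elements represented. On one-letter words it equals $G$.

With generic masks, a masked word with $n_i$ gaps has difficulty at least $n_i\lambda$ given the other masked words. Fact B, applied to the masked words, shows that $G'$ is almost entropic.

The projection $\rho$ extends to an idempotent endomorphism of $\Gamma'$. Let $w'$, with $n'$ gaps, be a concatenation of members of $\bw$ and their inverses, or the letterwise image of a member under $\rho$. The same operation applied to $\bw^{\bq}$ gives a masking of $w'$. Every other masking of $w'$ is obtained from this one with $n'$ elements of $K$. Hence $G(w'^{\bq'}|\bw^{\bq})\le n'\lambda$, and adjoining $w'$ does not change $G'(\bw)$. This proves (M1) and shows that repetitions in a family are immaterial. From now on we write $G$ for $G'$.

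{\it Step 3: the bounds.} Let $\Lambda'=\rho(\Gamma')$ and $\Delta=\ker\rho$. An element of $\Lambda'$ is a word $w$ with $k$ letters from $\Lambda_1\cup\Lambda_2$. Write $\bq=\rho(\bq)\mathbf v$, where $\mathbf v$ has entries in $K\cap V$. Then $w^{\bq}\preceq(w^{\rho(\bq)},\mathbf v)$, so $G(w^{\bq})\le k\log2+(k-1)\log3$. By (\ref{eq:mask}), $G\le\log2$ on $\Lambda'$.

If a word $w$ with $k$ letters represents an element of $\Delta$, the projections of the letters of $w^{\bq}$ have product $1$. The last projection is then determined by the others, so $G(w^{\bq})\le(k-1)\log2+k\log3$. Hence $G\le\log3$ on $\Delta$. We define generic elements of $\Delta$ as we did for $V$.

{\it Step 4: making $\Delta$ abelian.} Let $x,y,v\in\Delta$, with $v$ generic over $(x,y)$. Since $yv^{-1}$ is independent of $(x,y)$,
\begin{equation}
G(yxy^{-1}|x)=G(yxy^{-1}|x,yv^{-1})\le G(vxv^{-1}|x).
\label{eq:conj}
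\end{equation}
If $x=g\one g^{-1}$, a late frame gives a generic $v=g(U\one)g^{-1}$ that commutes with $x$. In this case $yxy^{-1}\preceq x$ for all $y\in\Delta$.

The group $\Delta$ is the normal closure of $\one$, because each letter is congruent to its projection modulo that closure. So a general $x\in\Delta$ is a product of conjugates $x_1,\dotsc,x_m$ of $\one$. For $v$ generic over $(x_1,\dotsc,x_m,y)$ we have $vxv^{-1}\preceq(x_1,\dotsc,x_m)$ and $vxv^{-1}\preceq(v,x)$. By (\ref{eq:common}) and (\ref{eq:conj}), $yxy^{-1}\preceq x$ for all $x,y\in\Delta$.

The commutator $[x,y]=xyx^{-1}y^{-1}$ is therefore determined by $x$ alone and by $y$ alone. It has difficulty zero if $x$ and $y$ are independent. In general, take $v$ generic over $(x,y)$ and put $x'=xv^{-1}$. Both $v$ and $x'$ are independent of $y$, and
$$[x,y]=x'[v,y]x'^{-1}\cdot[x',y].$$
Both factors have difficulty zero. Thus $G$ vanishes on $[\Delta,\Delta]$ and descends to
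$$\Gamma'/[\Delta,\Delta]=V'\rtimes\Lambda',\qquad V'=\Delta/[\Delta,\Delta].$$
Here $V'$ is an $\mathbb{F}_3[\Lambda']$-module generated by $\one$. The triple $T_n$ is a frame over any finite set whose letters lie in $\hat S_n$. This is the required model. \qed

We identify a model with its image under $\iota$ and call $\tilde x=\sigma x$ a {\it copy of $x$ over $B$}. Copies are always taken independent over $B$ of the finitely many elements under discussion. Morphisms need not be injective. This causes no trouble, since only values of $G$ are carried back from an extension.

\subsection{A ring of events and its probability}
Let $\phi:V\to V$ be additive, with $\phi x\preceq(x,S)$ for all $x$. We claim that
\begin{equation}
G(\phi x|S)\le G(\phi v|S)\quad\text{for all $x\in V$ and all $v$ generic over $S$.}
\label{eq:rank}
\end{equation}
If $v'$ is generic over $(S,x,v)$, then $G(\phi x|S)=G(\phi x|S,x+v')\le G(\phi v'|S)$. Since $v$ is generic over $(S,v')$, the same argument gives $G(\phi v'|S)\le G(\phi v|S)$. This proves (\ref{eq:rank}). The right-hand side does not change when $S$ is enlarged, as one sees by taking $v$ generic over the larger set.

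For $\alpha\in\mathbb{F}_3[\Lambda]$ and $S$ containing the support of $\alpha$, denote this value by $\rk\alpha$. It is preserved by morphisms and is subadditive, and $\rk\alpha\beta\le\min(\rk\alpha,\rk\beta)$. So $\mI=\{\alpha:\rk\alpha=0\}$ is a two-sided ideal. Put $R=\mathbb{F}_3[\Lambda]/\mI$, and write $\equiv$ for congruence modulo $\mI$. Morphisms induce ring homomorphisms.

\begin{lemma}
\label{l:ring}
The map $\alpha\mapsto\alpha\one$ identifies $R$ with $V/\mI\one$. The function $G$ vanishes on $\mI\one$ and so descends to $R\sqcup\mW$. The ring $R$ is commutative, and $x+y\preceq(x,y)$ and $xy\preceq(x,y)$ for $x,y\in R$.
\end{lemma}

{\bf Proof:} If $\alpha\one=0$, a frame over the support of $\alpha$ gives $\alpha U\one=U\alpha\one=0$. Hence $\alpha\in\mI$, which proves the first statement.

For $g\in\Lambda$ and a frame over $g$ we have $g^2=(gc)^2$, with $gc$ independent of $g$. By (\ref{eq:common}), squares in $\Lambda$ have difficulty zero. So do commutators, which are products of squares.

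Consider the subgroup $\Lambda_0=\{g:g\equiv1\}$. We first show that $G(g\one)=0$ for $g\in\Lambda_0$. By (\ref{eq:rank}), $(g-1)x\preceq g$ for all $x\in V$. For $g,g'\in\Lambda_0$ put $\psi(g,g')=(g-1)(g'-1)\one$, so that $\psi(g,g')\preceq g$. The difference
$$\psi(g,g')-\psi(g',g)=([g,g']-1)g'g\one$$
has difficulty zero. Hence also $\psi(g,g')\preceq g'$, and $G(\psi(g,g'))\le J(g;g')$. In characteristic $3$,
$$\psi(g,g')+\psi(g,gg')=(g^2-1)g'\one+(g-1)\one .$$
The first term on the right has difficulty zero, so $G(g\one)\le J(g;g')+J(g;gg')$. Take independent copies $g_1,\dotsc,g_t$ of $g$, and put $s_0=1$ and $s_i=g_is_{i-1}$. Applying the inequality to $(g_i,s_{i-1})$ gives $G(g\one)\le G(s_i)-G(s_{i-1})$. Summing, $tG(g\one)\le\log2$ for every $t$, so $G(g\one)=0$.

Now let $y\in\mI\one$. Take a frame $T$ over $y$, put $s=y+U\one$, and copy $(y,T)$ over $s$. Then $(U-\tilde U)\one=\tilde y-y$, so $U\equiv\tilde U$. The last condition in (M3) gives $a\equiv\tilde a$, and hence $b\equiv\tilde b$. By the previous paragraph, $\tilde a\one=a(a\tilde a\one)\preceq a$, and likewise $\tilde b\one\preceq b$. Therefore $\tilde y=s-\tilde U\one\preceq(s,T)$, and
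$$0=G(\tilde y|s,T)=G(y|s)=G(y).$$

To prove commutativity, let $S$ contain the supports of $\alpha$ and $\beta$. Take a frame $T$ over $S$ and a frame $T'$ over $S\cup T$. The vector $s=(\alpha U+U')\one$ is independent of $S\cup T$. Copy $(T,T')$ over $(S,s)$. Then $\alpha(U-\tilde U)\equiv\tilde U'-U'$. The four operators $U,\tilde U,U',\tilde U'$ commute with $\alpha$ and $\beta$, so
$$(\alpha\beta-\beta\alpha)(U-\tilde U)\in\mI .$$
The vector $v=(U-\tilde U)\one$ is generic over $S$, because $G(\tilde U\one|S,s,T)=G(U\one|S,s)=\log3$. Since $(\alpha\beta-\beta\alpha)v\in\mI\one$ has difficulty zero, $\rk(\alpha\beta-\beta\alpha)=0$.

The statement about sums follows from (M1). For products, copy a lift of $xy$ over lifts of $x$ and $y$. The copy equals $xy$ in the extended ring and is independent of it over $(x,y)$. Hence $G(xy|x,y)=0$. \qed

The idempotents of $R$ form a Boolean algebra, whose elements we call {\it events}. A {\it variable} is a finite family of disjoint events with sum $1$. Tuples and functions of variables are variables, and Postulate D2 holds for them by Lemma~\ref{l:ring}. In the base model, $V\to R$ is a ring homomorphism for pointwise multiplication. So each question gives a variable, with the same values of $G$. Copying over a tuple of variables fixes every event that they generate.

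\begin{lemma}
\label{l:prob}
There is a finitely additive probability $\pi$ on events, preserved by morphisms, such that $G(C|D)\le H_\pi(C|D)$ for all variables $C$ and $D$.
\end{lemma}

{\bf Proof:} The proof of (\ref{eq:rank}) applies equally to $R$. Define $\pi(e)=G(ev|e)/\log3$, with $v$ generic over $e$. Then $\pi(1)=1$, and $G(x|e)\le\pi(e)\log3$ for all $x\in eR$. For disjoint events $e,e'$, subadditivity of $\pi$ is clear. For the converse, take $v$ generic over $(e,e')$ and $v'$ generic over $(e,e',v)$. The element $ev+e'v'$ lies in $(e+e')R$ and has difficulty $(\pi(e)+\pi(e'))\log3$ given $(e,e')$.

Suppose that $C$ takes at most $n_d$ values on the event $e_d=\{D=d\}$. Label these values by ternary strings. On that event $C$ is then described by $\lceil\log_3n_d\rceil$ elements of $e_dR$. Hence
\begin{equation}
G(C|D)\le\sum_d\pi(e_d)\log n_d+\log3 .
\label{eq:count}
\end{equation}
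Now let $C$ have $n$ values, and let $C_1,\dotsc,C_t$ be copies of $C$ that are independent over $D$. Their empirical distribution $\hat\mu$ is a variable with at most $(t+1)^n$ values. Given $\hat\mu$, the tuple has at most $\exp(tH(\hat\mu))$ values. Two applications of (\ref{eq:count}) give
$$tG(C|D)\le G(C_1,\dotsc,C_t)\le n\log(t+1)+t\,\E_\pi H(\hat\mu)+2\log3 .$$
Each pair $(C_i,D)$ has the same law under $\pi$ as $(C,D)$, so concavity gives $\E_\pi H(\hat\mu)\le H_\pi(C|D)$. Divide by $t$ and let $t\to\infty$. \qed

A $k$-faced die $\tau$ has $G(\tau)=\log k$, so it is uniform under $\pi$. The bounds of Lemma~\ref{l:prob} for $G(\tau_L)$ and $G(\tau|\tau_L)$ add up to an equality, so both are equalities. Consequently, for all variables $C$ and questions $F$,
\begin{equation}
I_\pi(\tau;C|\tau_L)\le J(\tau;C|\tau_L),\qquad G(F^L|\tau)\le\frac{|L|}{k}\log|F| .
\label{eq:die}
\end{equation}

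\subsection{Predicting a question from its copies}
Fix $X=X_l$, and put $n=|X|$ and $O=(X,\mW)$. Let $\tau$ be a later die with $k$ faces. It is independent of $O$. We work in any extension of the base model.

\begin{lemma}
\label{l:pin}
Let $F$ be a function of $X$. Let $L'\subset L\subseteq[k]$ with $|L'|=t$ and $|L|\ge2t$, and let $j\in L\setminus L'$. Let $B\preceq(\tau_L,O)$ be a tuple of questions and messages, and suppose that $G(F^{j'}|\tau,B)\le\eta$ for all $j'\in L'$. Then for any finite tuple $E$ there is, in an extension, a variable $Y$ such that
$$J(Y;E\mid\tau,B,F^{L'})=0,\qquad H_\pi(F\mid Y,\tau=j)\le k\eta+2nt^{-1/4}.$$
\end{lemma}

{\bf Proof:} Write $L'=\{j_1,\dotsc,j_t\}$, and for $0\le i\le t$ put
$$L_i=L\setminus\{j_1,\dotsc,j_i\},\qquad B_i=(B,\tau_{L_i},F^{\{j_1,\dotsc,j_i\}}).$$
Successively let $F_i$ be a copy of $F$ over $B_i$, independent over $B_i$ of $(E,\tau,O,F_{<i})$. Put $Y=(F_1,\dotsc,F_t)$. The first assertion follows from the chain rule. Since the copying fixes $F^{j_i}$, we have $F_i=F$ on the event $\{\tau=j_i\}$.

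All of $B_1,\dotsc,B_i$ are determined by $(\tau_{L_i},O)$. Therefore
\begin{equation}
J(\tau;O,F_{\le i}\mid\tau_{L_i})=0 .
\label{eq:p1}
\end{equation}
Using (\ref{eq:p1}) with $i-1$ in place of $i$, we also get
\begin{equation}
\begin{split}
J(\tau;O,F_{\le i}\mid\tau_{L_{i-1}})&=J(\tau;F_i\mid\tau_{L_{i-1}},O,F_{<i})\le G(F_i|B_{i-1})-G(F_i|B_i)\\
&=G(F|B_{i-1})-G(F|B_i)\le G(F^{j_i}|\tau,B)\le\eta .
\end{split}
\label{eq:p2}
\end{equation}
The second line uses that $\tau$ and $F$ are independent over $B_{i-1}$.

Let $Q=\pi(\cdot|\tau=j)$ and $Q_i=\pi(\cdot|\tau=j_i)$. By (\ref{eq:die}) and (\ref{eq:p1}), the conditional law of $(F,F_{\le i})$ is given by $Q$ on every face in $L_i$. For the same reason, $Q_i$ and $Q$ agree on $(F,F_{<i})$. The law of $(F,F_{\le i})$ given $\tau\in L_{i-1}$ is thus $\theta Q_i+(1-\theta)Q$, where $\theta=1/|L_{i-1}|\le1/t$. Define
$$s(x)=Q(F_i=x\mid F=x,F_{<i}),\qquad r(x)=Q(F_i=x\mid F_{<i}).$$
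Apply (\ref{eq:die}) to (\ref{eq:p2}) and keep only the contribution of the face $j_i$. Since $F_i=F$ under $Q_i$, the relative entropy of the laws of $(F,F_{\le i})$ satisfies
$$k\eta\ge\mathrm{KL}\bigl(Q_i\,\big\|\,\theta Q_i+(1-\theta)Q\bigr)\ge-\E_Q\log\bigl(1/t+s(F)\bigr).$$

Choose $i$ with $I_Q(F;F_i|F_{<i})\le(\log n)/t$. By Pinsker's inequality, $d=|s(F)-r(F)|$ has mean at most $\sqrt{(\log n)/t}$. With $\gamma=t^{-1/4}$ we have $1/t+s(F)\le(\gamma+r(F))(1+d/\gamma)$. Since $\sum_x(\gamma+r(x))\le1+n\gamma$, Gibbs' inequality gives
$$k\eta\ge H_Q(F|F_{<i})-\log(1+n\gamma)-\E_Q[d]/\gamma\ge H_Q(F|Y)-2nt^{-1/4}.$$
This is the second assertion. \qed

\subsection{Proof of Theorem~\ref{th:main}}
{\it Choice of parameters.} Fix $l\ge1$ and $\eps>0$, and keep the notation $X$, $n$, $O$. Consider the finite set of triples $A=(C,D,M)$ in which $C$ and $D$ are functions of $X$. Order it by refinement and inclusion. Choose $t$ with $2nt^{-1/4}\le\eps$. Choose a multiple $\kappa$ of $t$ such that $\eps\kappa/t$ exceeds $2\log n$ times the number of triples. Finally, let $\tau$ be a later die whose number of faces $k$ is much larger than $\kappa$.

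Average $G$ over the permutations of the faces of $\tau$. This preserves the postulates, the values $G(C,M)$, and the sums in (\ref{eq:erasure}) for this $l$ and $\tau$. So we may assume that $G$ is invariant under these permutations.

Let $\langle\cdot\rangle$ denote the average over $\kappa<j\le k-\kappa$. For $0\le m\le\kappa$ and $F\in\{C,D\}$ put
$$A_{j,m}=(C^{<j-m},D^{>j+m},M),\qquad f_{A,F}(m)=k\,\bigl\langle G(F^j\mid\tau,A_{j,m})\bigr\rangle .$$
Each $f_{A,F}$ is nondecreasing, with values in $[0,\log n]$ by (\ref{eq:die}). By the choice of $\kappa$, there is $m\in\{0,t,\dotsc,\kappa-t\}$ such that $f_{A,F}(m+t)\le f_{A,F}(m)+\eps$ for all $A$ and $F$. Fix this $m$.

{\it Construction of the side information.} For each $j$ and $A$ apply Lemma~\ref{l:pin} twice, with $L=[j-m-t,j+m+t]$ and $B=A_{j,m+t}$. First take $F=C$ and let $L'$ be the lowest $t$ faces of $L$. Then take $F=D$ and let $L'$ be the highest $t$ faces. In both cases $(B,F^{L'})\preceq(\tau,A_{j,m})$, and by invariance we may take $\eta=G(F^j|\tau,A_{j,m+t})$. Each time, let $E$ consist of $\tau$, $O$ and all variables constructed before.

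Let $Y_{A,j}$ be the tuple of the variables constructed for this $j$ and all $A'\le A$. By the chain rule, it is independent of $O$ over $(\tau,A_{j,m})$. For any functions $F,F'$ of $X$, Lemma~\ref{l:prob} now gives
\begin{equation}
kG(F^j\mid\tau,F'^j,A_{j,m})\le kG(F^j\mid\tau,F'^j,Y_{A,j})\le H_\pi(F\mid F',Y_{A,j},\tau=j).
\label{eq:lower}
\end{equation}

Form a finite probability space by choosing $j$ uniformly from its range and then sampling all the variables from $\pi(\cdot|\tau=j)$. Put $Y_A=(j,Y_{A,j})$. If $A'\le A$, then $Y_{A'}$ is a function of $Y_A$. By (\ref{eq:lower}) and Lemma~\ref{l:pin},
\begin{equation}
f_{A,F}(m)\le H(F|Y_A)\le f_{A,F}(m)+2\eps\qquad\text{for }F\in\{C,D\}.
\label{eq:sandwich}
\end{equation}
By invariance, all terms of the sum in (\ref{eq:erasure}) are equal. Hence (\ref{eq:lower}) also gives
\begin{equation}
H(F|F',Y_A)\ge G^-(F|F')
\label{eq:c}
\end{equation}
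for all functions $F,F'$ of $X$.

{\it Telescoping.} Let $g(x,y)=G(C^{L_1},D^{L_2},M\mid\tau)$ for disjoint sets $L_1,L_2$ of $x$ and $y$ faces. This is well defined by invariance, and
$$G(C^j|\tau,A_{j,m})-G(D^j|\tau,A_{j,m})=g(j-m,k-j-m)-g(j-m-1,k-j-m+1).$$
The sum over $j$ equals $g(k-\kappa-m,\kappa-m)-g(\kappa-m,k-\kappa-m)$. By (\ref{eq:die}), this differs by at most $(4\kappa/k)\log n$ from $g(k,0)-g(0,k)=G(C|M)-G(D|M)$. If $k$ was chosen large enough in terms of $\kappa$, $n$ and $\eps$, then (\ref{eq:sandwich}) shows that (b) holds up to $3\eps$, with $Y_A$ in place of $\mY(A)$.

{\it Passage to the limit.} Carry out the construction for every $l$, with $\eps=1/l$. Complete $X_l$ to a point $\xi$ of $\Xi$ by constant coordinates. Let $\mu_A$ be the conditional law of $\xi$ given $Y_A$, and let it be arbitrary for triples not yet covered. The family $(\xi,(\mu_A)_A)$ takes values in a compact metrizable space, so its law converges weakly along a subsequence.

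In the limit, let $\mY(A)$ be generated by the finitely many $\mu_{A'}$ with $A'\le A$. For continuous $\varphi$ on $\Xi$ and any continuous function $\chi$ of these $\mu_{A'}$, the identity $\E[\varphi(\xi)\chi]=\E[\mu_A(\varphi)\chi]$ passes to the limit. So $\mu_A$ is the conditional law of $\xi$ given $\mY(A)$. Conditional entropies of questions are expectations of continuous functions of $\mu_A$, and therefore converge. This proves (b). Inequality (\ref{eq:c}) and martingale convergence along the triples $(X_l,X_l,\mW)$ prove (c).

It remains to prove (a). Let $F$ be the tuple of the first few dice, and consider a term of (\ref{eq:erasure}) with $F'=\omega$. Let $O'$ consist of $\omega$, $\mW$ and the other dice in $X_l$. By D3 and (\ref{eq:die}), the term is at least
$$G(F|\tau,O')-G(F^{\ne j}|\tau)\ge\frac1k\log|F| .$$
So (c) gives $H(F|\omega,\mY_\infty)=\log|F|$, which is (a). \qed

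The theorem also recovers a pseudotemperature. Let $P^*$ be the law of $\omega$, and let $C$ show a $k$-faced die if $\omega\in\Omega'$ and a blank otherwise. By (a) and (b),
\begin{equation}
G(C|\omega)=P^*(\Omega')\log k .
\label{eq:temp}
\end{equation}
For the functional (\ref{eq:PG}), the same quantity is $(\int_{\Omega'}u\,dP)\log k$. Thus, for a prior of full support, $u$ corresponds to $dP^*/dP$.

\section{\label{s:cons}Relationships between general and channel-specific inequalities}
We begin with the case in which linearity is restored. Suppose that there are no messages. Call $G$ {\it linear} if $G(C_\tau|\tau)=\frac1k\sum_jG(C_j)$ whenever the $k$-faced die $\tau$ is later than all dice in $C_1,\dotsc,C_k$. This is the sequentiality property Q3$'$ of \cite{PG1} when the first question is a die that has no bearing on the rest. For a law $\mu$ on $\Omega$, let $H_\mu$ denote entropy under $\mu$ with independent fair dice. These are the block functionals of length one.

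\begin{corollary}
\label{c:linear}
A functional without messages is linear and satisfies D1--D3 if and only if $G=\E H_\mu$ for some random law $\mu$ on $\Omega$.
\end{corollary}

{\bf Proof:} Sufficiency is clear. Conversely, linearity gives $G(F^j|\tau,X_l^{\ne j})=G(F)/k$, so $G^-(F|*)=G(F)$. By (b) and (c),
$$G(F)=H(F\mid\mY(F,*,\emptyset))\ge H(F\mid\mY_\infty)\ge G(F).$$
By (a), we may take for $\mu$ the conditional law of $\omega$ given $\mY_\infty$. \qed

Now let $\Phi(G)=b+\sum_ic_iG(A_i)$ be an affine expression in finitely many difficulties, with messages allowed. Call $\Phi$ {\it single-letter valid} if $\Phi(G)\ge0$ for every $G$ that satisfies D2, D3 and the basic inequalities and has a representation with properties (a) and (b). In other words, its proof may use the telescoping identity, the memorylessness of the dice, and any true statement about one letter.

Here are two families of such expressions:
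\begin{equation}
b+\sum_ic_iG(C_i)-c\,G(\omega)\quad(c_i\ge0),\qquad\qquad b+G(C)-G(D).
\label{eq:families}
\end{equation}
Each is single-letter valid as soon as it is nonnegative for all $H_\mu$. For the second family this is immediate from (a) and (b). For the first, take $\mY=\mY(X_l,*,\emptyset)$ with $l$ large. Then $G(\omega)=H(\omega|\mY)$ and $G(C_i)\ge H(C_i|\mY)$, and we average over the conditional law of $\omega$. The first family includes the tangent-line forms of Mrs.~Gerber's lemma with rational crossover probability.

\begin{theorem}
\label{th:complete}
Let $\Omega$ and $\mW$ be finite and let $\eps>0$.

(i) If $\Phi$ is single-letter valid, there are an information inequality $\sum_{S\subseteq[s]}\lambda_SH(\xi_S)\ge0$ and questions or messages $e_1,\dotsc,e_s$ such that
\begin{equation}
\Phi(G)+\eps\,(1+G(\mW))=\sum_{S\subseteq[s]}\lambda_SG(e_S)
\label{eq:identity}
\end{equation}
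for all block functionals $G$ of all lengths.

(ii) If there are no messages and $\Phi(H_\mu)\ge0$ for every law $\mu$ on $\Omega$, then an identity (\ref{eq:identity}) holds for all block functionals of length one. No condition on the signs of the $c_i$ is needed.
\end{theorem}

{\bf Proof:} (i) Consider the vector space of functions on the set of block functionals that is spanned by the evaluations $G\mapsto G(A)$. It contains the constants, because $G(Z_l)=\log k_l$. The right-hand sides of (\ref{eq:identity}) form a convex cone $\mP$ in this space.

Put $e=1+G(\mW)$. Every $G(A)$ lies in $\mP$. If $Z$ is a new die with $|C|$ faces and addition is modulo $|C|$, then $\log|C|-G(C)=J(Z;C+Z)$ lies in $\mP$. By subadditivity, $\alpha e-G(A)\in\mP$ for large $\alpha$. So $e$ is an algebraic interior point of $\mP$.

Suppose that $\Phi+\eps e\notin\mP$. The separation theorem gives a linear functional $\ell$, nonnegative on $\mP$, with $\ell(e)=1$ and $\ell(\Phi)\le-\eps$. Add a small multiple of the evaluation at one block functional and rescale, so that $\ell(1)=1$ and $\ell(\Phi)<0$. Let $G_\ell(A)$ be the value of $\ell$ on $G\mapsto G(A)$. It satisfies D1 and the bound in D3 because $\ell\ge0$ on $\mP$. It satisfies the equalities in D2 and D3 because all block functionals do. By Theorem~\ref{th:main}, $\ell(\Phi)=\Phi(G_\ell)\ge0$, a contradiction.

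(ii) Repeat the argument with functionals of length one. These are linear, and hence so is $G_\ell$. Corollary~\ref{c:linear} gives $\Phi(G_\ell)=\E\,\Phi(H_\mu)\ge0$. \qed

The last result concerns ordinary random variables. The {\it Gray--Wyner region} \cite{GW} of $\xi=(\xi_1,\dotsc,\xi_r)$ is the closure $\mR(\xi)$ of the set of vectors $(x_0,\dotsc,x_r)$ such that $x_0\ge I(\xi;Y)$ and $x_i\ge H(\xi_i|Y)$ for some finite-valued $Y$. It describes the trade-off between one shared description and $r$ private ones. It is not determined by the joint entropies of $\xi_1,\dotsc,\xi_r$, even for $r=2$ \cite{GK}.

\begin{theorem}
\label{th:GW}
Let $C_1,\dotsc,C_r$ be finite-valued random variables and let $\eps>0$. There are finite-valued $C_{r+1},\dotsc,C_s$, jointly distributed with them, and $\delta>0$ with the following property. Let $N>0$, and let $\xi_1,\dotsc,\xi_s$ be arbitrary finite-valued random variables such that
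$$|H(\xi_S)-NH(C_S)|\le\delta N\qquad\text{for all }S\subseteq[s].$$
Then the Hausdorff distance between $N^{-1}\mR(\xi_1,\dotsc,\xi_r)$ and $\mR(C_1,\dotsc,C_r)$ is at most $\eps$.
\end{theorem}

{\bf Proof:} Put $\omega=(C_1,\dotsc,C_r)$, with law $P$, and add independent fair dice. Let $C_{r+1},C_{r+2},\dotsc$ enumerate all questions. We show that $\delta=1/s$ works for large $s$. Write $\xi=(\xi_1,\dotsc,\xi_r)$.

The vectors $(I(\omega;Y),H(C_1|Y),\dotsc,H(C_r|Y))$ form a bounded set. It has a finite $\eps/2$-net given by rational channels, that is, by questions $Y=C_i$. Using the corresponding $\xi_i$ shows that, for large $s$, $\mR(\omega)$ lies within $\eps$ of $N^{-1}\mR(\xi)$.

Suppose that the other inclusion fails for infinitely many $s$. For each of them there are $N$, $\xi_1,\dotsc,\xi_s$ and $W$ such that
$$N^{-1}\bigl(I(\xi;W),H(\xi_1|W),\dotsc,H(\xi_r|W)\bigr)$$
is farther than $\eps$ from $\mR(\omega)$. We may take $W$ conditionally independent of the other $\xi_i$ given $\xi$. Subtract $H(W|\xi)$ from all joint entropies that involve $W$, and divide by $N$. The result is almost entropic by Fact B, and the displayed vector is unchanged. Each value is now bounded as $s\to\infty$.

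A subsequential limit is a functional $G$ with one message $W\preceq\omega$, and $G=H_P$ on questions. It satisfies D1--D3. Apply Theorem~\ref{th:main} and put $\mY=\mY(\omega,*,\{W\})$. By (\ref{eq:temp}), $\omega$ has law $P$. By (b) and monotonicity,
$$I(\omega;\mY)=J(\omega;W),\qquad H(C_i|\mY)\le G(C_i|W).$$
Approximating $\mY$ by finite sigma-algebras shows that the limit of the displayed vectors lies in $\mR(\omega)$. This is a contradiction. \qed

\section{\label{s:examples}Examples}
We first show that the side information must be allowed to depend on the question. Take the block functional of length two in which $\omega_1=\omega_2$ is a fair bit. Then $G(\omega)=\frac12\log2$. For a coin $\tau$, the question $\omega^{\{1\}}$ reveals the bit unless both coins hide it. So $G(\omega^{\{1\}}|\tau)=\frac38\log2$, whereas linearity would require $\frac14\log2$. This source is covered by Theorem~\ref{th:main} but is not of the form in Corollary~\ref{c:linear}.

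Next consider (\ref{eq:PG}) with $u$ a function of $\omega$ that has mean $1$ and variance $\sigma^2>0$. Let $C$ be a yes--no question with $\Pr(\text{yes}|\omega)=\frac12+\theta(u(\omega)-1)-\delta$, where $\theta>0$ is small. Its difficulty is
$$\log2+4\theta\sigma^2\delta+O(\delta^2).$$
This exceeds $\log2$ for small $\delta>0$, and still does so after rational approximation. For a new coin $Z$, the overlap $J(Z;C+Z)=\log2-G(C)$ is then negative. So (\ref{eq:PG}) obeys the information inequalities only when $u$ is constant. The isotropic functional that has the same pseudotemperature and does obey them is the entropy under the measure $u\,dP$.

Finally, Postulate D1 cannot be weakened to the basic inequalities. Let $\omega$ be uniform on the four vectors $(\pm1,0)$, $(0,\pm1)$, and let the source hold a qubit with Bloch vector $\omega$. Let $G(C)$ be the conditional von Neumann entropy of $C$ given the qubit. This functional is linear and satisfies D2 and D3. It satisfies the basic inequalities by strong subadditivity and because the questions are classical.

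For a small rational vector $x$, the question with $\Pr(\text{yes}|\omega)=\frac12+x\cdot\omega$ has difficulty $h_2(\frac{1+|x|}{2})$, where $h_2$ is binary entropy. If $G=\E H_\mu$, this equals $\E\,h_2(\frac{1+x\cdot v}{2})$, where $v$ is twice the mean of $\mu$. Comparing terms of degrees two and four gives $\E(x\cdot v)^2=|x|^2$ and $\E(x\cdot v)^4=|x|^4$ for all $x$. Hence $|x\cdot v|=|x|$ almost surely for $x=(1,0)$, $(0,1)$ and $(1,1)$, which is impossible.

\section{\label{s:conclusion}Conclusion}
For a finite parameter space extended by dice, a calibrated difficulty functional that respects coarsening and obeys the information inequalities is a conditional Shannon entropy, with side information that depends on the question. Neither linearity nor isotropy is needed. Linearity is exactly the condition under which one body of side information serves all questions.

The same theorem shows that unconditional information inequalities capture single-letterization in the form (a) and (b). They yield inequalities for particular channels, the block versions of the families (\ref{eq:families}), and the Gray--Wyner region.

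Two matters are left open. The proofs give no explicit bound on the number of variables in Theorems~\ref{th:complete} and~\ref{th:GW}. Also, we have not shown that every functional satisfying D1--D3 is a limit of block functionals. That statement would extend Theorem~\ref{th:complete} to all valid linear block inequalities, including those for which no single-letter proof is known.

\end{document}
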